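# A Sharp Oracle Inequality for First-Failure Warning via Accumulated Hazard

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor for multi-round generation should warn rarely while missing the first failure with probability at most $\alpha$. The existing oracle inequality for this task thresholds a fitted hazard and contains an approximation gap that is left unquantified. We show that, even for a correctly specified hazard, the worst case of this gap over $T$ turns is $1-1/T$. We then replace the threshold by a randomized rule that accumulates the same fitted hazard, and prove an oracle inequality that needs no margin or slope condition. Up to statistical error, the new bound is never larger than the existing one. If the best causal rule warns with probability $w$, the new bound is also at most an explicit function $\Psi_{\alpha,T}(w)\le w\log(e/w)$, plus hazard-estimation and calibration errors whose coefficients do not depend on $T$. This function is exactly optimal for every $\alpha$, every $T\ge2$ and every $0<w<1-\alpha$: no valid procedure guarantees less at any sample size, even when it is given the true hazard. In particular, the minimax approximation gap is $(1-1/T)^T<1/e$.

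## 1 Introduction

A first error in a conversation or a reasoning chain can contaminate everything generated after it. Anonymous (2026) propose to anticipate this error with a discrete-time survival model. They fit a logistic hazard to uncertainty features and warn when it exceeds a calibrated threshold. Their main result (Theorem 4.2, stated formally as Theorem B.1) bounds the probability of a warning, called the *warning burden*, by

$$
W_H^*(\alpha)+b_H(\alpha)+O_{\mathbb P}\Bigg(\sqrt{\frac{p_H}{n_{\rm tr}}}+\sqrt{\frac{\log|\Gamma|}{n_{\rm cal}}}+\frac1{n_{\rm cal}}+h_\Gamma\Bigg). \tag{1}
$$

Here $W_H^*(\alpha)$ is the best burden among scores of the current features, $p_H$ is the model dimension, and $\Gamma$ is a threshold grid of mesh $h_\Gamma$. The result assumes a margin condition and a positive local slope of the risk.

The approximation gap $b_H(\alpha)$ is defined as the excess burden of the population hazard fit. Thus (1) does not say how close the monitor comes to the oracle. The gap is attributed to misspecification, but it has a second cause. A conversation with a small hazard at many turns may be far more likely to fail than one with a slightly larger hazard at a single turn, yet a hazard threshold flags the latter first. The optimal rule avoids this mistake by using the law of future features, which a hazard model does not describe. This leads to the following question.

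> *Research Question: If the hazard can be estimated but the feature dynamics are arbitrary, how close to the oracle burden can a valid monitor be guaranteed to come?*

We answer it exactly. The monitor multiplies the factors $(1-\theta\widehat\lambda_t)_+$ over successive turns and warns when the product falls below a random cutoff. A zero cutoff recovers hazard thresholding. A positive cutoff also reacts to risk that builds up slowly.

**Contributions.** **First**, we prove a finite-sample oracle inequality whose leading term is the smaller of the best threshold burden and an explicit function $\Psi_{\alpha,T}$ of the oracle burden, the latter with a hazard-error term. Our oracle may use the entire feature history. **Second**, we prove a matching lower bound for all valid procedures. **Third**, we determine the worst case of $b_H$ under correct specification, which shows that the improvement requires a change of rule. **Fourth**, we show that the same procedure, supplied with a fixed list of auxiliary rules, converges to the oracle burden under every individual distribution while keeping its uniform guarantee.

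## 2 Related Works

The results draw on three lines of work: constrained calibration, learning to stop, and competitive analysis.

**Calibrated monitors and Neyman–Pearson learning.** The closest work is Anonymous (2026), whose formulation, features and hazard fit we retain. Their threshold is chosen by conformal risk control (Angelopoulos et al., 2024). Schirmer et al. (2026) and Baidya et al. (2026) study related monitors for language models. For a single decision, oracle inequalities under an error constraint are given by Rigollet & Tong (2011), Tong (2013) and Kalan & Kpotufe (2024). In that setting, thresholding the true conditional probability is optimal, so the gap studied here does not arise. Our calibration step uses the familiar device of tightening an empirical constraint, as in Rigollet & Tong (2011).

**Learning when to stop.** Damera Venkata & Bhattacharyya (2022) treat intervention before a critical event as optimal stopping of a hazard process. Goel et al. (2017) bound the sample size needed to compete with a given class of stopping rules. Wu & Rus (2026) study constrained stopping against all full-history policies. They obtain rates under finite sufficient summaries, and show that distribution-free certificates cannot exceed a partially clairvoyant value. Like them, we optimize over mixtures and restore feasibility by mixing in a safe rule. Our lower bound uses the random-table device found there and in Barber (2020). These works do not give the exact burden that can be guaranteed from the hazard when the dynamics are unrestricted.

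**Ski rental and prophet inequalities.** Paying once for a warning, or continuing to bear a hazard, is a rent-or-buy decision. Our random cutoff is inspired by randomized ski rental (Karlin et al., 1994) and its multiplicative-update form (Buchbinder et al., 2007). Chawla et al. (2020) use ski rental to compete with stopping rules that know the realized scenario. As $\alpha\downarrow0$, our function tends to $Tw-(T-1)w^{T/(T-1)}$. This curve and its largest gap $(1-1/T)^T$ are known from maximal and prophet inequalities for bounded dependent sequences (Dubins & Pitman, 1980; Hill & Kertz, 1983). The geometric lengths in our lower bound parallel their extremal martingales. Those inequalities compare an expected maximum with an optimal stopping value under a known law. Our problem has a risk constraint, termination at failure and an unknown law, and its answer depends on $\alpha$. Our proofs do not invoke those inequalities.

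## 3 Methodology

**Problem Formulation.** Fix a horizon $T\ge2$ and a level $\alpha\in(0,1)$. A conversation is a pair $(X_{1:Y},\Delta)$ with law $P$, where $1\le Y\le T$. If $\Delta=1$, the first failure occurs at turn $Y$. If $\Delta=0$, the conversation ends there without failure. The Euclidean vector $X_t$ contains everything recorded before response $t$. This includes the features of Anonymous (2026): the turn index, semantic entropy, propagated instability and auxiliary covariates. The hazard is

$$
\lambda_t=\lambda_t(X_{1:t})=P(Y=t,\Delta=1\mid Y\ge t,X_{1:t}).
$$

A *rule* is a warning time $\sigma\in\{1,\dots,T,\infty\}$ for which the decision at turn $t$ depends only on $X_{1:t}$ and an independent random seed. Its burden and missed-warning risk are

$$
W(\sigma)=P(\sigma\le Y),\qquad R(\sigma)=P(\Delta=1,\ \sigma>Y).
$$

Write $\pi=P(\Delta=1)$. Our benchmark ranges over all rules:

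$$
W^*(\alpha)=\inf\{W(\sigma):R(\sigma)\le\alpha\}.
$$

Warning immediately with probability $1-\alpha$ shows that $W^*(\alpha)\le1-\alpha$.

For a score $S$, let $W_S^*(\alpha)$ be the same infimum over the threshold rules $\inf\{t:S_t>\eta\}$, $\eta\in\mathbb R$. The benchmark $W_H^*(\alpha)$ in (1) further minimizes over scores of the current features, so $W^*(\alpha)\le W_H^*(\alpha)$. If $S^\dagger$ is the population logistic fit, then $b_H(\alpha)=W^*_{S^\dagger}(\alpha)-W_H^*(\alpha)$.

**Accumulated Hazard Scoring.** Let $\widehat\lambda_t(X_{1:t})\in[0,1]$ be any hazard estimate built from the training sample. For each conversation, draw an independent $U$ uniformly from $(0,1)$. For $\theta\ge0$ and $a\in[0,1]$, define

$$
\sigma_{\theta,a}=\inf\Big\{t\ge1:\ U\prod_{j\le t}(1-\theta\widehat\lambda_j)_+\le a\Big\}. \tag{2}
$$

The rule $\sigma_{\theta,0}$ warns when $\theta\widehat\lambda_t\ge1$. In particular, $\sigma_{0,0}$ never warns. The rule $\sigma_{\theta,1}$ warns immediately.

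We measure the error of $\widehat\lambda$ at the level of conversations. Let $\widetilde P$ have the same feature and censoring dynamics as $P$, but hazard $\widehat\lambda$ (Appendix A). Define the Hellinger distance $\kappa\ge0$ by

$$
\kappa^2=\int\Big(\sqrt{dP}-\sqrt{d\widetilde P}\Big)^2\ \le\ K(\widehat\lambda):=\mathbb E\sum_{t\le Y}\operatorname{kl}(\lambda_t\,\|\,\widehat\lambda_t), \tag{3}
$$

where $\operatorname{kl}$ is the Bernoulli relative entropy. The inequality holds because $K(\widehat\lambda)=\operatorname{KL}(P\|\widetilde P)$ by the chain rule. The quantity $K(\widehat\lambda)$ is also the excess population log loss of the hazard fit.

**Calibrated Warning Rule.** Take $n=n_{\rm cal}$ i.i.d. calibration conversations, independent of training. The *candidates* are the rules (2) with $\theta\ge0$ and $a\in\{0,1/n,\dots,1\}$. We also allow an optional list $\mathcal L$ of at most $n$ deterministic rules fixed before calibration. This list is needed only for Corollary 3.

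A *mixture* draws one of finitely many candidates at the start of a conversation. Let $\widehat W$ and $\widehat R$ denote empirical burden and risk, extended linearly to mixtures. For $\delta\in(0,1]$, put

$$
\varepsilon=\frac{1+\sqrt{\log(12n^2/\delta)}}{\sqrt n}.
$$

If $2\varepsilon>\sqrt\alpha$, let $\widehat\mu$ warn immediately. Otherwise choose

$$
\widehat\mu\in\arg\min\big\{\widehat W(\mu):\ \mu\text{ a mixture},\ \widehat R(\mu)\le(\sqrt\alpha-2\varepsilon)^2\big\}. \tag{4}
$$

For each $a$, the warning events are nested in $\theta$ and produce at most $n+1$ patterns on the sample. Hence (4) is a feasible linear program with $O(n^2)$ variables. Neither (2) nor (4) uses $T$ or a model of the dynamics.

## 4 Theoretical Results

We begin with validity. All proofs are in Appendix B. The first two statements are conditional on the training sample.

**Proposition 4.1 (Missed-warning control).** With probability at least $1-\delta$, $R(\widehat\mu)\le\alpha$. If $\delta\le1/n$, then also $\mathbb E R(\widehat\mu)\le\alpha$.

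To describe efficiency, define for $\theta\ge1$ and $a,w\in[0,1]$

$$
g_\theta(a)=\theta\Big[1-\Big(1-\frac{1-a^{1/T}}{\theta}\Big)^T\Big],\qquad
\varphi_\theta(w)=\min_{0\le a\le1}\{a+wg_\theta(a)\},
$$

$$
\Psi_{\alpha,T}(w)=\sup_{\theta\ge1}\min\{1-\alpha\theta,\ \varphi_\theta(w)\}.
$$

For $0<w<1-\alpha$, Lemma 1 gives $\Psi_{\alpha,T}(w)=1-\alpha\theta_*$, where $\theta_*$ is the unique solution in $(1,\infty)$ of

$$
1-\alpha\theta=w\Big[\theta-\frac{(\theta-1)^T}{(\theta-w^{1/(T-1)})^{T-1}}\Big]. \tag{5}
$$

The same lemma gives the simpler bounds

$$
\Psi_{\alpha,T}(w)\le\Phi_T(w):=Tw-(T-1)w^{T/(T-1)}\le\min\Big\{w\log\frac ew,\ w+\Big(1-\frac1T\Big)^T\Big\}. \tag{6}
$$

**Theorem 4.2 (Sharp oracle inequality).** For every $P$, every hazard estimate $\widehat\lambda$ and every $n\ge1$, with probability at least $1-\delta$ we have $R(\widehat\mu)\le\alpha$ and

$$
W(\widehat\mu)\le\min\Big\{W^*_{\widehat\lambda}(\alpha),\ \ \Psi_{\alpha,T}\big(W^*(\alpha)\big)+\frac{8\kappa}{\sqrt\alpha}\Big\}+\frac{11\varepsilon}{\sqrt\alpha}. \tag{7}
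$$

For a direct comparison with (1), consider two conditions. Both hold under the hypotheses of Theorem B.1 of Anonymous (2026), by their Assumptions 2 and 5 and their Lemma 5.

- **(C1)** The maximum $V^\dagger=\max_{t\le Y}S_t^\dagger$ satisfies $P(|V^\dagger-\eta|\le u)\le C_mu$ for all $\eta$ and all $u\ge0$.
- **(C2)** We have $\operatorname{logit}S_t^\dagger=D_t^\top\beta^\dagger$ for a bounded design $D_t\in\mathbb R^{p_H}$, where $\beta^\dagger$ is an interior minimizer of the population log loss. With probability tending to one, $\operatorname{logit}\widehat\lambda_t=D_t^\top\widehat\beta$. Moreover, $\|\widehat\beta-\beta^\dagger\|_2=O_{\mathbb P}(\sqrt{p_H/n_{\rm tr}})$.

**Corollary 1 (Comparison with hazard thresholding).** Under (C1) and (C2), with $\delta=1/n$,

$$
W(\widehat\mu)\le\min\Bigg\{W_H^*(\alpha)+b_H(\alpha),\ \Psi_{\alpha,T}\big(W^*(\alpha)\big)+8\sqrt{\frac{K(S^\dagger)}{\alpha}}\Bigg\}+O_{\mathbb P}\Bigg(\sqrt{\frac{p_H}{n_{\rm tr}}}+\sqrt{\frac{\log n}{n}}\Bigg).
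$$

The slope condition is no longer needed, and $K(S^\dagger)=0$ under correct specification. The remainder is of no larger order than that in (1). Indeed, the grid in (1) must cover a fixed interval, so $h_\Gamma\gtrsim1/|\Gamma|$, and therefore $\sqrt{\log|\Gamma|/n}+h_\Gamma\gtrsim\sqrt{\log n/n}$.

Under correct specification, there is also a fully explicit bound with no margin or eigenvalue condition.

**Corollary 2 (Logistic hazard).** Suppose $\operatorname{logit}\lambda_t=D_t^\top\beta^*$, where $D_t\in\mathbb R^p$ is a known function of $X_{1:t}$, $\|D_t\|_2\le1$ and $\|\beta^*\|_2\le M$. Fit the hazard by maximum likelihood over this ball, using $m$ i.i.d. training conversations. With probability at least $1-2\delta$, $R(\widehat\mu)\le\alpha$ and

$$
W(\widehat\mu)\le\Psi_{\alpha,T}\big(W^*(\alpha)\big)+8\,\frac{1+\sqrt{1+2p\log(1+2MmT)+2\log(1/\delta)}}{\sqrt{\alpha m}}+\frac{11\varepsilon}{\sqrt\alpha}.
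$$

We next show that $\Psi_{\alpha,T}$ cannot be lowered. A *procedure* is any measurable, possibly randomized, map from a sample of conversations to a rule.

**Theorem 4.3 (Matching lower bound).** Fix $T\ge2$, $\alpha\in(0,1)$ and $w\in(0,1-\alpha)$. There is a family of laws that share one known logistic hazard and satisfy $W^*(\alpha)=W_H^*(\alpha)=w$, such that for every sample size and every procedure $\widehat\sigma$,

$$
\sup_P\big\{\mathbb EW(\widehat\sigma)+\theta_*\big(\mathbb ER(\widehat\sigma)-\alpha\big)\big\}\ge\Psi_{\alpha,T}(w).
$$

In particular, if $\mathbb ER(\widehat\sigma)\le\alpha$ throughout the family, then $\sup_P\mathbb EW(\widehat\sigma)\ge\Psi_{\alpha,T}(w)$.

Consider all laws with $W^*(\alpha)\le w$, and procedures that receive the true hazard and $n$ conversations. Let $\mathfrak M_n$ be the smallest worst-case expected burden among those procedures whose expected risk is always at most $\alpha$. Proposition 4.1 and Theorems 4.2 and 4.3, with $\delta=1/n$, give

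$$
\Psi_{\alpha,T}(w)\le\mathfrak M_n\le\Psi_{\alpha,T}(w)+\frac{11\varepsilon}{\sqrt\alpha}+\frac1n .
$$

By Lemma 1, the supremum of $\Psi_{\alpha,T}(w)-w$ over $\alpha$ and $w$ is $(1-1/T)^T$. Hazard thresholding does not attain this value.

**Proposition 4.4 (Worst case of hazard thresholding).** Consider laws for which the logistic model is correct, (C1) holds, and some threshold of $S^\dagger=\lambda$ has risk exactly $\alpha<\pi$.

1. For every such law, $W^*_{S^\dagger}(\alpha)\le TW^*(\alpha)$ and $b_H(\alpha)\le1-1/T$. For each $T$, both constants are best possible over these laws and levels.
2. For every fixed $\alpha$, there is a sequence of such laws, with growing horizons, along which $W_H^*(\alpha)\to0$ and $W^*_{S^\dagger}(\alpha)\to1-\alpha$.

In part 2, thresholding the true hazard is asymptotically no better than warning at random, while $\Psi_{\alpha,T}(W^*(\alpha))\to0$. The worst-case gaps under correct specification are as follows.

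| | General $T$ | $T=2$ | $T=6$ | $T\to\infty$ |
|---|---|---|---|---|
| Hazard threshold | $1-1/T$ | 0.500 | 0.833 | $1$ |
| Rule (4), minimax | $(1-1/T)^T$ | 0.250 | 0.335 | $1/e$ |

The hard law in Theorem 4.3 depends on the sample size. For a fixed law, the gap can be removed in the limit without changing (7).

**Corollary 3 (Pointwise removal of the gap).** There is a sequence of deterministic rules, depending only on $T$ and the feature space, with the following property. If $\mathcal L$ consists of its first $n$ members and $\delta=1/n$, then $W(\widehat\mu)\to W^*(\alpha)$ in probability, for every $P$ and any sequence of hazard estimates.

## 5 Discussion

An accurate hazard does not by itself make hazard thresholding efficient. Accumulating the hazard gives the best possible uniform guarantee in terms of the oracle burden, and requires no further predictive model. A better uniform guarantee must use information or restrictions beyond the hazard, for example on the feature dynamics.

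Our optimality claim concerns the leading term $\Psi_{\alpha,T}$. We do not claim that the statistical remainder is optimal. Its constants are conservative, and (4) warns immediately when the calibration sample is very small. Like (1), our analysis uses i.i.d. conversations, whereas conformal validity alone needs only exchangeability. We report no experiments.

## References

A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster. Conformal risk control. *ICLR*, 2024.

Anonymous. Early warning for first failure in multi-round LLM generation via survival analysis. Submission to ICLR 2027, 2026.

A. Baidya, X. Liang, R. Guo, X. Gao, and K. Das. When evidence is sparse: Weakly supervised early failure alerting in dialogs and LLM-agent trajectories. arXiv:2606.05414, 2026.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

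N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. *FOCS*, 2020.

N. Damera Venkata and C. Bhattacharyya. When to intervene: Learning optimal intervention policies for critical events. *NeurIPS*, 2022.

L. E. Dubins and J. Pitman. A maximal inequality for skew fields. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1980.

K. Goel, C. Dann, and E. Brunskill. Sample efficient policy search for optimal stopping domains. *IJCAI*, 2017.

T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.*, 278:197–207, 1983.

M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman-Pearson classification. arXiv:2402.09560, 2024.

A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

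P. Rigollet and X. Tong. Neyman-Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.

M. Schirmer, M. Jazbec, A. Timans, C. Naesseth, M. Waldron, and E. Nalisnick. Online safety monitoring for LLMs. arXiv:2607.02510, 2026.

X. Tong. A plug-in approach to Neyman-Pearson classification. *JMLR*, 2013.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

Y. Wu and V. Rus. Certifying the optimality of a stopping policy. arXiv:2612.47818, 2026.

# Appendix

## A Technical Details

**The failure-free path.** Condition on reaching turn $t$ with history $X_{1:t}$ and not failing there. Fix a regular conditional law for what happens next: either the conversation ends, or it produces $X_{t+1}$. At $t=T$ it always ends. Starting from the law of $X_1$, run these kernels with failures suppressed. This gives a path $\omega=(N,X_{1:N})$ with $N\le T$.

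Given $\omega$, draw independent failure indicators with probabilities $\lambda_1,\dots,\lambda_N$, and cut the path at the first failure, if there is one. The result has the same successive conditional laws as $P$, so its law is $P$. Using $\widehat\lambda_t$ for the failure probabilities defines $\widetilde P$, whose hazard is $\widehat\lambda$. Any fixed choice of the kernels on null sets is allowed.

Write

$$
Q_t=\prod_{j\le t}(1-\lambda_j),\qquad s=1-Q_N=\sum_{t=1}^NQ_{t-1}\lambda_t ,
$$

with $Q_0=1$. Thus $\mathbb Es=\pi$. For a rule $\sigma$, let $p_t$ be the probability over its seed that it warns by turn $t$ along $\omega$. Its conditional burden and risk given $\omega$ are

$$
\overline W(\sigma)=p_1+\sum_{t=2}^NQ_{t-1}(p_t-p_{t-1}),\qquad
\overline R(\sigma)=\sum_{t=1}^NQ_{t-1}\lambda_t(1-p_t). \tag{8}
$$

Their expectations are $W(\sigma)$ and $R(\sigma)$.

**Change of law.** For a function $f$ of the conversation with values in $[0,1]$,

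$$
\Big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{\widetilde P}f}\Big|\le\kappa,\qquad
|\mathbb E_Pf-\mathbb E_{\widetilde P}f|\le\kappa. \tag{9}
$$

The first bound is the reverse triangle inequality for the square-root densities, in $L^2$ with weight $f$. The second holds because total variation is at most $\kappa$. After averaging over the seed, (9) applies to the burden and risk of every rule.

## B Theoretical Details

The main proofs use five lemmas, which are stated and proved in Section B.2. Throughout, $\mathcal E$ is the event of Lemma 4, and $\mathbb P(\mathcal E)\ge1-\delta$.

### B.1 Proofs for Theoretical Results

**Proof of Proposition 4.1.** If $2\varepsilon>\sqrt\alpha$, the risk is zero. Otherwise, on $\mathcal E$, the constraint in (4) gives

$$
R(\widehat\mu)\le(\sqrt\alpha-\varepsilon)^2\le\alpha-\varepsilon^2\le\alpha-1/n .
$$

Since the risk never exceeds one, $\mathbb ER(\widehat\mu)\le\alpha-1/n+\delta$. □

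**Proof of Theorem 4.2.** Work on $\mathcal E$, where the risk bound has just been proved.

For the first term of the minimum, take a threshold $\eta$ whose rule $\inf\{t:\widehat\lambda_t>\eta\}$ has risk at most $\alpha$. If $\eta<0$, this rule warns immediately and is a candidate. If $\eta\ge0$, the warning events of the candidates $\sigma_{1/\eta',0}$ increase to its warning event as $\eta'\downarrow\eta$, so their risks and burdens converge to its own. Apply Lemma 5, pass to this limit, and take the infimum over $\eta$. This gives

$$
W(\widehat\mu)\le W^*_{\widehat\lambda}(\alpha)+10\varepsilon/\sqrt\alpha .
$$

For the second term, take any rule $\sigma'$ with $R(\sigma')\le\alpha$ and put $w=W(\sigma')$. By (9), its risk and burden under $\widetilde P$ are at most

$$
\alpha'=\min\{1,(\sqrt\alpha+\kappa)^2\},\qquad w'=\min\{1,(\sqrt w+\kappa)^2\}.
$$

The candidates are built from the true hazard of $\widetilde P$, so Lemma 3 applies to that law. For each $\iota>0$, it gives a mixture $\mu$ whose $\widetilde P$-risk is at most $\alpha'$ and whose $\widetilde P$-burden is at most

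$$
\Psi_{\alpha',T}(w')+\frac1n+\iota\le\Psi_{\alpha,T}(w)+\frac52\kappa+\frac1n+\iota .
$$

The last step uses Lemma 1(c). A second application of (9) yields

$$
\sqrt{R(\mu)}\le\sqrt\alpha+2\kappa,\qquad W(\mu)\le\Psi_{\alpha,T}(w)+\frac72\kappa+\frac1n+\iota .
$$

Lemma 5 with $z=2\kappa$, together with $1/n\le\varepsilon$ and $\alpha<1$, now gives

$$
W(\widehat\mu)\le\Psi_{\alpha,T}(w)+\frac{8\kappa+11\varepsilon}{\sqrt\alpha}+\iota .
$$

Let $\iota\downarrow0$ and choose $\sigma'$ so that $w\downarrow W^*(\alpha)$. Continuity of $\Psi_{\alpha,T}$ completes the proof. □

**Proof of Corollary 1.** By (C2), $u:=\sup|\widehat\lambda_t-S_t^\dagger|=O_{\mathbb P}(\sqrt{p_H/n_{\rm tr}})$. Let $\eta$ be a feasible threshold for $S^\dagger$. The rule that thresholds $\widehat\lambda$ at $\eta-u$ warns whenever $V^\dagger>\eta$, so it is feasible. It warns only if $V^\dagger>\eta-2u$. Hence (C1) gives

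$$
W^*_{\widehat\lambda}(\alpha)\le W^*_{S^\dagger}(\alpha)+C_mu=W_H^*(\alpha)+b_H(\alpha)+C_mu .
$$

The population log loss has zero gradient at $\beta^\dagger$, and its Hessian has norm at most $T\sup\|D_t\|_2^2/4$. Thus $K(\widehat\lambda)\le K(S^\dagger)+O_{\mathbb P}(p_H/n_{\rm tr})$. Substitute both bounds into (7), using (3). □

**Proof of Corollary 2.** We use the standard likelihood-ratio argument for Hellinger rates (see Wong & Shen, 1995). Let $\ell_\beta$ be the logistic log-likelihood of one conversation, and let $P_\beta$ have that hazard and the true dynamics. Then $dP_\beta/dP=\exp(\ell_\beta-\ell_{\beta^*})$, and $\ell_\beta$ is $T$-Lipschitz in $\beta$. If $\kappa_\beta$ is the Hellinger distance from $P_\beta$ to $P$, then

$$
\mathbb E\exp\{(\ell_\beta-\ell_{\beta^*})/2\}=1-\kappa_\beta^2/2\le\exp(-\kappa_\beta^2/2).
$$

The parameter ball has a $1/(mT)$-net of size at most $(1+2MmT)^p$. Put $x=p\log(1+2MmT)+\log(1/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every net point satisfies

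$$
\sum_{i=1}^m(\ell_{\beta,i}-\ell_{\beta^*,i})\le2x-m\kappa_\beta^2 .
$$

At a net point $\beta$ nearest to the maximum likelihood estimate $\widehat\beta$, the left side is at least $-1$. Hence $\kappa_\beta^2\le(2x+1)/m$. Also $|\ell_\beta-\ell_{\widehat\beta}|\le1/m$, so $\operatorname{KL}(P_\beta\|P_{\widehat\beta})\le1/m$. The triangle inequality gives $\kappa\le(1+\sqrt{2x+1})/\sqrt m$. Apply Theorem 4.2. □

**Proof of Theorem 4.3.** Write $\theta=\theta_*$ and define

$$
r=w^{1/(T-1)},\qquad \lambda=\frac{1-r}{\theta-r},\qquad c=(1-\lambda)r=1-\theta\lambda .
$$

Set the hazard to $\lambda$ for $t<T$ and to $1/\theta$ for $t=T$. Both values lie in $(0,1)$, so this is a logistic hazard with design $(1,\mathbf 1\{t=T\})$.

*The family.* Let $G$ be the quantile function of the law on $\{1,\dots,T\}$ with $\mathbb P(N\ge t)=r^{t-1}$. The features are the turn index and a covariate $B$, uniform on $(0,1)$ and constant within the conversation. Any other features are constant. For an integer $J\ge1$ and $\zeta\in[0,1)^J$, let $P_\zeta$ have failure-free length

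$$
N=G\big(\operatorname{frac}(JB+\zeta_{\lceil JB\rceil})\big).
$$

The argument of $G$ is uniform, so $N$ has the stated law for every $J$ and $\zeta$. The family consists of all these laws.

*Rules that cannot predict the length.* Suppose temporarily that $N$ has this law and is independent of $B$ and the rule's seed. Given $B$ and the seed, a rule is a fixed time $k$. The probability of being at risk at turn $t$ is $c^{t-1}$. For $k\le T$,

$$
W+\theta R=c^{k-1}+\theta\lambda\sum_{t<k}c^{t-1}=1. \tag{10}
$$

The value for $k=\infty$ equals that for $k=T$, because the last hazard is $1/\theta$. In particular, $\theta\pi=1$. This last identity also holds under every $P_\zeta$, since $\pi$ depends only on the law of $N$.

*The oracle.* Under $P_\zeta$, the conditional failure probability $s$ is largest when $N=T$, an event of probability $w$. Its value there is $s_*=1-(1-\lambda)^{T-1}(1-1/\theta)$. Since $1-\lambda=(\theta-1)/(\theta-r)$, equation (5) reads $\theta ws_*=1-\alpha\theta$. Therefore

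$$
\pi-ws_*=\alpha .
$$

Warning at the first turn exactly when $N=T$ thus has risk $\alpha$ and burden $w$. This rule thresholds a function of $B$, so $W_H^*(\alpha)\le w$. Conversely, (12) below shows that every rule has $R\ge\pi-s_*W$, so $R\le\alpha$ forces $W\ge w$. Hence $W^*(\alpha)=W_H^*(\alpha)=w$.

*An arbitrary procedure.* Suppose the procedure receives $m$ conversations. Draw the coordinates of $\zeta$ independently and uniformly. With probability at least $1-m/J$, the cell $\lceil JB\rceil$ of a new conversation does not occur in the sample. Condition on such a value of $B$, on the sample, and on all seeds. The corresponding coordinate of $\zeta$ is still uniform, so the new length has the law used in (10). Losses are nonnegative on the remaining event. Averaging gives

$$
\mathbb E_\zeta\big[\mathbb EW(\widehat\sigma)+\theta\,\mathbb ER(\widehat\sigma)\big]\ge1-m/J .
$$

Subtract $\alpha\theta$, bound the average by the supremum, and let $J\to\infty$. The claim follows from $1-\alpha\theta=\Psi_{\alpha,T}(w)$. □

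**Proof of Proposition 4.4.** Let $\eta$ be a threshold with risk $\alpha$. Since $0<\alpha<\pi$ and logistic hazards lie in $(0,1)$, we have $0<\eta<1$. By (C1), the warning event agrees almost surely with that of $\sigma_{1/\eta,0}$ built from $\lambda$. Apply Lemma 2 with $a=0$, $\theta=1/\eta$ and any feasible $\sigma'$. As $R(\sigma')\le\alpha$ and $g_\theta(0)\le T$, the burden at $\eta$ is at most $TW(\sigma')$. Thus $W^*_{S^\dagger}(\alpha)\le TW^*(\alpha)$, and

$$
b_H(\alpha)\le W^*_{S^\dagger}(\alpha)-W^*(\alpha)\le(1-1/T)\,W^*_{S^\dagger}(\alpha)\le1-1/T .
$$

For the examples, take a uniform covariate $B$ and parameters $v\in(0,1)$ and $\gamma>0$. Set $N=T$ if $B\le v$ and $N=1$ otherwise, with

$$
\operatorname{logit}\lambda_t=\gamma B+\mathbf 1\{t<T\}\log\gamma .
$$

Before turn $T$, the hazard is a strictly increasing function $f(B)$, and $f(B)=\gamma(1+o(1))$ uniformly as $\gamma\downarrow0$. At turn $T$ it is at least $1/2$. For small $\gamma$, the threshold $f(b)$ therefore warns at turn 1 if $B>b$, and otherwise only on reaching turn $T$. The maximum score is one of two smooth functions of $B$ with positive derivative on $[0,1]$, so (C1) holds. The risk is continuous and strictly increasing in $b$.

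For part 1, fix $T$ and $v<1/T$, and set $\alpha=\int_v^1f=\gamma(1-v+o(1))$. Warning immediately on $\{B\le v\}$ shows that $W_H^*(\alpha)\le v$. For $b\in[v,1]$, the threshold $f(b)$ has

$$
R=\gamma\{(T-1)v+b-v+o(1)\},\qquad W=1-b+v+o(1).
$$

Its risk equals $\alpha$ at $b=1-(T-1)v+o(1)\in(v,1)$, and larger thresholds are infeasible. Hence $W^*_{S^\dagger}(\alpha)=Tv+o(1)$ and $b_H(\alpha)\ge(T-1)v-o(1)$. Letting $\gamma\downarrow0$ and then $v\uparrow1/T$ proves that both constants are sharp.

For part 2, fix $0<\iota<\min\{\alpha,1-\alpha\}$ and put $v=\alpha+\iota$. Let $\gamma\downarrow0$ with $T\gamma\to\infty$. A conversation with $B\le v$ then fails before turn $T$ with probability tending to one. For $b\le v$, the threshold $f(b)$ has $R=b+o(1)$ and $W=1-b+o(1)$. So risk $\alpha$ is attained, and $W^*_{S^\dagger}(\alpha)\to1-\alpha$. Warning immediately on $\{B\le2\iota\}$ has risk $\alpha-\iota+o(1)$, so eventually $W_H^*(\alpha)\le2\iota$. Take a diagonal sequence with $\iota\downarrow0$. □

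**Proof of Corollary 3.** Every deterministic rule has the form $\inf\{t:X_{1:t}\in A_t\}$ with Borel sets $A_t$. Enumerate those rules whose sets belong to the countable algebras generated by rational boxes. Each Borel set can be approximated by such a set under the finite measure $P(Y\ge t,X_{1:t}\in\cdot)$. A union bound over $t$ shows that the enumerated pairs $(R,W)$ are dense among the pairs of deterministic rules. The pair of a randomized rule is an average over its seed, so it lies in their closed convex hull.

Thus, for each $\iota>0$, some finite mixture of enumerated rules has $R\le\alpha+\iota$ and $W\le W^*(\alpha)+\iota$. For large $n$, all its components belong to $\mathcal L$. On $\mathcal E$, validity and Lemma 5 give

$$
W^*(\alpha)\le W(\widehat\mu)\le W^*(\alpha)+\iota+\frac{2\sqrt\iota+10\varepsilon}{\sqrt\alpha}.
$$

Let $n\to\infty$ and then $\iota\downarrow0$. □

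### B.2 Technical Lemmas and Proofs

**Lemma 1 (Properties of the bound).** Let $\theta\ge1$ and $\alpha\in(0,1]$.

- **(a)** The function $g_\theta(a)$ is nondecreasing in $\theta$ and nonincreasing in $a$, and $0\le g_\theta(a)\le T(1-a^{1/T})$. Also $\varphi_1(w)=w$.
- **(b)** We have $\varphi_\theta\le\Phi_T$, and (6) holds.
- **(c)** The function $\Psi_{\alpha,T}(w)$ is nonincreasing in $\alpha$. For $w\le w'$,
$$0\le\Psi_{\alpha,T}(w')-\Psi_{\alpha,T}(w)\le\tfrac52\big(\sqrt{w'}-\sqrt w\big).$$
- **(d)** For $0<w<1-\alpha$, equation (5) has a unique solution $\theta_*>1$, and $\Psi_{\alpha,T}(w)=1-\alpha\theta_*$.
- **(e)** For $0<w<1$, $\Psi_{\alpha,T}(w)\to\Phi_T(w)$ as $\alpha\downarrow0$. Moreover, $\sup_{\alpha,w}\{\Psi_{\alpha,T}(w)-w\}=(1-1/T)^T$.

*Proof.* (a) Monotonicity in $a$ is immediate from the definition. With $u=1-a^{1/T}$,

$$
g_\theta(a)=u\sum_{j=0}^{T-1}(1-u/\theta)^j. \tag{11}
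$$

This gives the bounds and monotonicity in $\theta$. Since $g_1(a)=1-a$, we get $\varphi_1(w)=w$.

(b) By (a), $\varphi_\theta(w)\le\min_a\{a+wT(1-a^{1/T})\}$. This convex function of $a$ is minimized at $a=w^{T/(T-1)}$, with value $\Phi_T(w)$. Evaluating it at $a=w$ and using $T(1-w^{1/T})\le\log(1/w)$ gives the first upper bound on $\Phi_T$ in (6). Evaluating it at $a=(1-1/T)^T$ gives the second.

(c) As a minimum of affine functions with slopes in $[0,T]$, the function $\varphi_\theta$ is concave, nondecreasing and Lipschitz. It vanishes at zero. Hence $\varphi_\theta'(w)\le\varphi_\theta(w)/w\le\log(e/w)$ almost everywhere. The derivative of $x\mapsto\varphi_\theta(x^2)$ is therefore at most

$$
2x\{1+2\log(1/x)\}\le4e^{-1/2}<5/2 .
$$

Taking a minimum with a constant, and then a supremum, preserves monotonicity and this Lipschitz bound. Monotonicity in $\alpha$ is immediate.

(d) Let $\theta>1$, $r=w^{1/(T-1)}$ and $a=\rho^T$. The derivative of $a+wg_\theta(a)$ with respect to $\rho$ is

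$$
T\Big[\rho^{T-1}-\Big(\frac{r(\theta-1+\rho)}{\theta}\Big)^{T-1}\Big].
$$

It changes sign once, from negative to positive, at $\rho=ry$, where $y=(\theta-1)/(\theta-r)$. At that point $(\theta-1+\rho)/\theta=y$. Thus

$$
\varphi_\theta(w)=wry^T+w\theta(1-y^T)=w\{\theta-(\theta-r)y^T\},
$$

which is the right side of (5). The map $\theta\mapsto\varphi_\theta(w)+\alpha\theta$ is continuous and strictly increasing, starts at $w+\alpha<1$, and is unbounded. It equals one at a unique $\theta_*>1$. By monotonicity of the two terms, the supremum defining $\Psi_{\alpha,T}$ is attained at this crossing.

(e) By (b) and (d), $\alpha\theta_*\ge1-\Phi_T(w)>0$, so $\theta_*\to\infty$ as $\alpha\downarrow0$. By (11), $g_\theta(a)\to T(1-a^{1/T})$ uniformly in $a$ as $\theta\to\infty$. Hence $\Psi_{\alpha,T}(w)=\varphi_{\theta_*}(w)\to\Phi_T(w)$. Finally, $\Phi_T(w)-w=(1-1/T)^T$ at $w=(1-1/T)^{T-1}$, which matches (6). □

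The next lemma is the central step. It compares rule (2) with every competitor on each failure-free path, which is why the dynamics need not be learned.

**Lemma 2 (Pathwise comparison).** Every rule $\sigma'$ satisfies

$$
\overline R(\sigma')\ge s\{1-\overline W(\sigma')\}. \tag{12}
$$

If $\widehat\lambda=\lambda$, then for all $\theta\ge1$ and $a\in[0,1]$,

$$
W(\sigma_{\theta,a})+\theta R(\sigma_{\theta,a})\le a+g_\theta(a)W(\sigma')+\theta R(\sigma'). \tag{13}
$$

*Proof.* Fix $\omega$ and the seed of $\sigma'$. If $\sigma'>N$, the conditional risk and burden are $s$ and $0$. If $\sigma'=t\le N$, they are $1-Q_{t-1}$ and $Q_{t-1}$. Both pairs satisfy (12), and averaging over the seed proves it.

Now consider $\sigma=\sigma_{\theta,a}$ on the same path. Put $\Pi_t=\prod_{j\le t}(1-\theta\lambda_j)_+$, with $\Pi_0=1$. Let $k$ be the first $t\in\{1,\dots,N\}$ with $\Pi_t\le a$, and let $k=N+1$ if there is none. Adopt the convention $p_0=a$. Then $\Pi_t>0$ and $p_t=a/\Pi_t$ for $0\le t<k$, while $p_t=1$ for $k\le t\le N$. By (8),

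$$
\overline W(\sigma)+\theta\overline R(\sigma)=a+C,\qquad
C=\sum_{t=1}^NQ_{t-1}x_t,\qquad x_t=p_t-p_{t-1}+\theta\lambda_t(1-p_t).
$$

The increments $x_t$ are as follows.

- For $1\le t<k$, we have $p_{t-1}=p_t(1-\theta\lambda_t)$, so $x_t=\theta\lambda_t<1$.
- If $k\le N$, then $x_k=1-p_{k-1}$. The inequality $\Pi_k\le a$ gives $1-\theta\lambda_k\le p_{k-1}$, so $x_k\le\theta\lambda_k$.
- For $k<t\le N$, we have $x_t=0$.

Set $x_t=0$ also for $N<t\le T$. Since $x_t\le\theta\lambda_t$ for every $t\le N$, we obtain a first bound,

$$
C\le\theta s. \tag{14}
$$

For a second bound, note that $0\le x_t\le1$ and $\prod_{t=1}^T(1-x_t)\ge a$. Indeed, this product equals $\Pi_{k-1}p_{k-1}=a$ if $k\le N$, and equals $\Pi_N>a$ otherwise. Whenever $x_t\ne0$, all $j<t$ satisfy $\lambda_j=x_j/\theta$. The sum $C$ therefore telescopes:

$$
C=\theta\Big[1-\prod_{t=1}^T(1-x_t/\theta)\Big].
$$

Write $1-x_t/\theta=(1-1/\theta)+(1-x_t)/\theta$, a sum of two nonnegative terms. The geometric mean is superadditive by Hölder's inequality, so

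$$
\Big[\prod_{t=1}^T(1-x_t/\theta)\Big]^{1/T}\ge1-\frac1\theta+\frac{a^{1/T}}\theta .
$$

This proves

$$
C\le g_\theta(a). \tag{15}
$$

Average (14) and (15) with weights $1-\overline W(\sigma')$ and $\overline W(\sigma')$. By (12),

$$
C\le\theta\overline R(\sigma')+g_\theta(a)\overline W(\sigma').
$$

Adding $a$ and integrating over $\omega$ gives (13). □

**Lemma 3 (Population frontier).** Suppose $\widehat\lambda=\lambda$, and let $F(x)=\inf\{W(\mu):\mu\text{ a mixture},\ R(\mu)\le x\}$. If some rule $\sigma'$ has risk at most $\alpha\in(0,1]$ and burden at most $w\in[0,1]$, then

$$
F(\alpha)\le\Psi_{\alpha,T}(w)+1/n .
$$

*Proof.* Immediate warning is a candidate, and mixtures are closed under convex combinations. Hence $F$ is finite, convex and nonincreasing on $[0,\infty)$. It has a subgradient $-\theta\le0$ at $\alpha$. Every candidate $\sigma$ satisfies $W(\sigma)\ge F(R(\sigma))$, so

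$$
F(\alpha)\le W(\sigma)+\theta\{R(\sigma)-\alpha\}. \tag{16}
$$

Suppose $\theta<1$. Applying (16) to the rule that never warns gives $F(\alpha)\le\theta(\pi-\alpha)$. Since $\pi\le1$ and $\pi\le R(\sigma')+W(\sigma')\le\alpha+w$,

$$
F(\alpha)\le\min\{1-\alpha,w\}=\min\{1-\alpha,\varphi_1(w)\}\le\Psi_{\alpha,T}(w).
$$

Suppose $\theta\ge1$. Applying (16) to immediate warning gives $F(\alpha)\le1-\alpha\theta$. Applying it to $\sigma_{\theta,a}$ and using (13) gives $F(\alpha)\le a+wg_\theta(a)$ for each grid value $a$. Round a minimizer in the definition of $\varphi_\theta(w)$ upward to the grid. Since $g_\theta$ is nonincreasing, $F(\alpha)\le\varphi_\theta(w)+1/n$. The two bounds together prove the claim. □

**Lemma 4 (Uniform calibration bound).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which every mixture $\mu$ satisfies

$$
\Big|\sqrt{\widehat R(\mu)}-\sqrt{R(\mu)}\Big|\le\varepsilon,\qquad|\widehat W(\mu)-W(\mu)|\le2\varepsilon .
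$$

*Proof.* Let $\widehat q$ be the empirical frequency of a fixed event of probability $q$. Chernoff's bound and the inequality $\operatorname{kl}(x\|q)\ge(\sqrt x-\sqrt q)^2$ give

$$
\mathbb P\big(|\sqrt{\widehat q}-\sqrt q|>u\big)\le2e^{-nu^2}. \tag{17}
$$

Next consider i.i.d. extended-real variables $V_i$, and all events $\{V\le x\}$ and $\{V<x\}$. Represent $V_i$ as the quantile transform of a uniform variable $\xi_i$. Each such event corresponds to an initial interval for $\xi_i$, whose length is its probability $q$. Apply (17) to the $n$ intervals $(0,j/n]$. Almost surely no $\xi_i$ is a grid point, so every empirical frequency is bracketed by those of two consecutive grid intervals. The square roots of their lengths differ by at most $n^{-1/2}$. Hence $|\sqrt{\widehat q}-\sqrt q|\le u+n^{-1/2}$ for all these events simultaneously, except with probability at most $2ne^{-nu^2}$.

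For each grid value $a$, define

$$
V_a=\inf\Big\{\theta\ge0:\ U\prod_{t\le Y}(1-\theta\widehat\lambda_t)_+\le a\Big\}.
$$

The product is continuous and nonincreasing in $\theta$, so the warning event of $\sigma_{\theta,a}$ is $\{V_a\le\theta\}$. Its missed-warning event is $\{V_a'<-\theta\}$, where $V_a'=-V_a$ if $\Delta=1$ and $V_a'=+\infty$ otherwise.

Apply the preceding bound to these $2(n+1)$ variables, and apply (17) to the at most $2n$ events arising from $\mathcal L$. The total failure probability is at most

$$
\{4n(n+1)+4n\}e^{-nu^2}\le12n^2e^{-nu^2}.
$$

Taking $u=\sqrt{\log(12n^2/\delta)/n}$ gives square-root deviations of at most $\varepsilon$ for the risk and burden of every candidate. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, so the same holds for mixtures. Finally, $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]^2$. □

**Lemma 5 (Comparison with a nearly feasible mixture).** On $\mathcal E$, every mixture $\mu$ and every $z\ge0$ with $\sqrt{R(\mu)}\le\sqrt\alpha+z$ satisfy

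$$
W(\widehat\mu)\le W(\mu)+\frac{2z+10\varepsilon}{\sqrt\alpha}.
$$

*Proof.* If $3\varepsilon>\sqrt\alpha$, the right side exceeds one. Otherwise put

$$
c=\Big(\frac{\sqrt\alpha-3\varepsilon}{\sqrt\alpha+z}\Big)^2,\qquad\text{so that}\qquad1-c\le2(1-\sqrt c)\le\frac{2z+6\varepsilon}{\sqrt\alpha}.
$$

Let $\mu'$ follow $\mu$ with probability $c$ and warn immediately otherwise. Then $\sqrt{R(\mu')}\le\sqrt\alpha-3\varepsilon$, so $\mu'$ is feasible in (4) by Lemma 4. Using that lemma twice more,

$$
W(\widehat\mu)\le\widehat W(\widehat\mu)+2\varepsilon\le\widehat W(\mu')+2\varepsilon\le W(\mu')+4\varepsilon\le W(\mu)+(1-c)+4\varepsilon .
$$

The claim follows because $\alpha<1$. □
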